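# How Often Can Scale-Invariant Maximum Margin Preferences Be Wrong?

Claude

*Autonomous unpublished manuscript*

## Abstract

Montazery and Wilson made maximum margin preference inference invariant to the scaling of inputs, of features, or of both, by keeping only the conclusions that hold under every scaling. These conclusions go beyond what the inputs entail, so the user may later contradict them. We determine how often this can happen, for a user with a fixed linear utility function on $n$ features. The relation is recomputed from all inputs received so far, and undecided pairs are not counted as mistakes.

With no assumption on the margin or on the number of inputs, the input-invariant relation makes at most $n-1$ mistakes. The doubly invariant relation makes at most $s-1$, where $s$ is the number of the user's non-zero weights. Both bounds are attained for every user. Feature invariance alone allows arbitrarily many mistakes if $s\ge2$, but satisfies a sharp bound that is linear in the inverse $\ell_1$ margin. Finally, input invariance gives a finite margin-free bound for every smooth, strictly convex norm. For $n\ge3$, the bound $n-1$ holds for such a norm only if it comes from an inner product.

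## 1 Introduction

A system that learns from pairwise comparisons usually continues to receive them after it has started to give advice. Each new comparison tests what has been inferred from the earlier ones, and the system can turn out to have asserted the opposite of what the user prefers.

Two standard approaches lie at opposite extremes. The cone-based relation asserts only what holds for every linear utility function compatible with the inputs, and is never contradicted by a user with such a function. The maximum margin relation orders every pair, and can be contradicted arbitrarily often even with two features. Between them lie the relations of [Wilson and Montazery, 2016; Montazery and Wilson, 2017; 2021], which assert a preference when the maximum margin method does so under all rescalings of the inputs (I), of the features (F), or of both together (I,F). That work characterises the relations and measures how many pairs they decide. Here we ask how many of their decisions can be wrong.

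Table 1 gives the answer. It includes the intersection I∧F of the first two relations, which is also considered in [Montazery and Wilson, 2017].

| Relation | cone | I,F | I∧F | I | F | max margin |
|---|---|---|---|---|---|---|
| Mistakes | $0$ | $s-1$ | $n-1$ | $n-1$ | $\infty$ | $\infty$ |

*Table 1: The exact worst-case number of mistakes, over all input sequences and all linear users with at most $s$ non-zero weights, for $2\le s\le n$.*

Counting mistakes is a classical way of evaluating a learner [Littlestone, 1988]. Suppose that the user's weight vector $w$ gives each input a score of at least 1, and that inputs have length at most $r$. The perceptron then makes at most $r^2\|w\|^2$ mistakes [Novikoff, 1962], as does the maximum margin method [Li and Long, 2002]. The scale-invariant relations inherit this bound, which diverges as the margin shrinks; we know of no better earlier bound for them. Methods of the Winnow family have bounds that are quadratic in $\|w\|_1$ and logarithmic in $n$ [Grove *et al.*, 2001].

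Learners that abstain so as never to err are studied in [Rivest and Sloan, 1988; Li *et al.*, 2011], and trade-offs between mistakes and abstentions in [Sayedi *et al.*, 2010; Zhang and Chaudhuri, 2016]. Recent guarantees for halfspaces with abstention, such as those of [Montasser, 2026], grow with the number of rounds. These works design learners so as to control abstentions as well. We count only mistakes, for relations that were defined with a different purpose, and obtain bounds that depend on neither the margin nor the number of rounds.

Section 2 recalls the relations and defines mistakes. Sections 3 and 4 prove the upper bounds, including versions for nearly low-dimensional inputs and nearly sparse users. Section 5 gives the lower bounds, Section 6 treats other norms, and Section 7 concludes.

## 2 Preference Relations and Their Mistakes

Throughout, $n\ge2$. A preference for $a\in\mathbb R^n$ over $b$ is recorded as the *input* $\lambda=a-b$. For a finite non-empty set $\Lambda$ of inputs, let $\Lambda^{>}$, $\Lambda^{\ge}$ and $\Lambda^*$ be the sets of $u\in\mathbb R^n$ satisfying, respectively, $\lambda\cdot u>0$, $\lambda\cdot u\ge1$ and $\lambda\cdot u\ge0$ for all $\lambda\in\Lambda$.

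We always assume that $\Lambda$ is *consistent*, i.e., $\Lambda^>\neq\emptyset$. Then $\Lambda^*$ is the closure of the open set $\Lambda^>$, and every element of $\Lambda^>$ has a positive multiple in $\Lambda^\ge$. We write $co(\Lambda)$ for the set of non-negative linear combinations of $\Lambda$. By Farkas' lemma, $\mu\in co(\Lambda)$ if and only if $\mu\cdot u\ge0$ for all $u\in\Lambda^*$. The Euclidean norm is written $\|\cdot\|$, and $e_1,\dots,e_n$ is the standard basis.

Each relation $\succcurlyeq^X_\Lambda$ is given by a set $S_X(\Lambda)$ of *scenarios*: $\alpha\succcurlyeq^X_\Lambda\beta$ means that $u\cdot\alpha\ge u\cdot\beta$ for all $u\in S_X(\Lambda)$. The scenario sets are as follows.

- **C** (cone-based): the set $\Lambda^\ge$.
- **mm** (maximum margin): the single element of $\Lambda^\ge$ with least norm.
- **I**: the set $\mathrm{SI}(\Lambda)$ of all maximum margin vectors obtained after multiplying each input by its own factor in $(0,1]$.
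- **F**: the set $\mathrm{SF}(\Lambda)$ of all minimisers over $\Lambda^\ge$ of functions $\sum_jd_jx(j)^2$, where every $d_j>0$.
- **I∧F**: the set $\mathrm{SI}(\Lambda)\cup\mathrm{SF}(\Lambda)$.
- **I,F**: the union $\mathrm{SIF}(\Lambda)$ of the sets SF over all the above rescalings of the inputs.

Two vectors *agree on signs* if each component is positive in both, negative in both, or zero in both. An input $\lambda$ is *active* at $u$ if $\lambda\cdot u=1$. We use the following characterisations.

**Theorem 1** ([Montazery and Wilson, 2017], Theorems 9, 12 and 13). *The sets $\mathrm{SI}(\Lambda)$, $\mathrm{SF}(\Lambda)$ and $\mathrm{SIF}(\Lambda)$ are subsets of $\Lambda^\ge$. For $u\in\Lambda^\ge$:*

1. *$u\in\mathrm{SI}(\Lambda)$ if and only if $u\in co(\Lambda)$;*
2. *$u\in\mathrm{SF}(\Lambda)$ if and only if $u$ agrees on signs with a non-negative combination of the inputs active at $u$;*
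3. *$u\in\mathrm{SIF}(\Lambda)$ if and only if $u$ agrees on signs with an element of $co(\Lambda)$.*

**Definition 1 (session).** A *session* is a chain $\Lambda_0\subseteq\Lambda_1\subseteq\dots\subseteq\Lambda_T$ of finite, non-empty, consistent sets of inputs. It is a session *for the user* $w$ if $w\in\Lambda_T^>$.

**Definition 2 (mistake).** The step from $\Lambda_{t-1}$ to $\Lambda_t$ is a *mistake* for $X$ if $S_X(\Lambda_{t-1})\cap\Lambda_t^>=\emptyset$. It is a *strict mistake* if it adds a single input $\lambda$, and $\lambda\cdot u<0$ for all $u\in S_X(\Lambda_{t-1})$. The number of mistakes in a session is written $M_X$.

A step that adds the single input $a-b$ is a mistake exactly when the current relation asserts $b\succcurlyeq a$, although the user strictly prefers $a$. Larger steps cover recommendation. Suppose that the user reveals a strict favourite $\alpha$ in a finite set $A$, so that all the inputs $\alpha-\beta$ with $\beta\in A\setminus\{\alpha\}$ are added. If $\alpha$ was not *possibly optimal*, i.e., optimal in some scenario, then the step is a mistake.

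The inclusions between the scenario sets show that a mistake for I,F is one for I∧F. A mistake for I∧F is the same as a mistake for both I and F, and a mistake for either of these is one for mm. Also, $M_C=0$ by consistency.

**Example 1.** For $\Lambda_0=\{(2,1),(1,2)\}$, the input $(1,-3)$ has negative product with both elements of $\Lambda_0$. Adding it is therefore a strict mistake for I, and the user $w=(1,0)$ can do so. By Corollary 4 below, no continuation of this session contains a second mistake for I.

Next, let the inputs be $(1,1),(1,2),(1,3),\dots$, presented one at a time. The cone-based relation decides none of them in advance. The relation I,F predicts all but the first correctly, since its scenarios are positive vectors.

## 3 Mistakes under Rescaling of Inputs

We show that each mistake for I adds a dimension to a right-angled cone inside $co(\Lambda)$. The first step is to attach a witness to each mistake.

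**Lemma 2.** *A step from $\Lambda$ to $\Lambda'$ is a mistake for I if and only if there is a non-zero $v\in\Lambda^*$ with $-v\in co(\Lambda')$.*

**Proof:** ⇒: The convex cones $co(\Lambda)$ and $\Lambda'^{>}$ are disjoint, because a common element would have a positive multiple in $\mathrm{SI}(\Lambda)\cap\Lambda'^>$, by Theorem 1. Separating them gives $v\ne0$ such that $v\cdot x\ge0$ on $co(\Lambda)$ and $v\cdot x\le0$ on $\Lambda'^>$. The first condition gives $v\in\Lambda^*$. The second extends to the closure $\Lambda'^*$, so $-v\in co(\Lambda')$.

⇐: Every $u\in co(\Lambda)$ has $v\cdot u\ge0$. Every $u\in\Lambda'^>$ has $v\cdot u<0$, since $-v$ is a non-zero element of $co(\Lambda')$. Hence $\mathrm{SI}(\Lambda)\cap\Lambda'^>=\emptyset$. □

The next proof uses the familiar fact that Gram–Schmidt orthogonalisation has non-negative coefficients when the angles involved are not acute.

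**Theorem 3.** *In any session, $co(\Lambda_T)$ contains $M_I+1$ orthonormal vectors.*

**Proof:** Fix $w\in\Lambda_T^>$. The cone $co(\Lambda_0)$ contains a unit vector, and the cones $co(\Lambda_t)$ increase with $t$. It is thus enough to show that a mistake at step $t$ allows any orthonormal family $q_1,\dots,q_k\in co(\Lambda_{t-1})$ to be extended within $co(\Lambda_t)$.

Take $v$ from Lemma 2, and let
$$q=-v+\sum_{i=1}^k(v\cdot q_i)\,q_i .$$
Then $q$ is orthogonal to each $q_i$. Since $v\in\Lambda_{t-1}^*$, the coefficients $v\cdot q_i$ are non-negative, so $q\in co(\Lambda_t)$. Also, $q\cdot w\ge-v\cdot w>0$, so $q\neq0$. We add $q/\|q\|$ to the family. □

**Corollary 4.** *In any session, $M_I\le n-1$. Moreover, if $w\in\Lambda_T^\ge$ and every input is within distance $r$ of a linear subspace $L$, then*
$$M_I\le\dim L+r^2\|w\|^2-1 .$$

**Proof:** The first statement is immediate from Theorem 3. For the second, let $P$ be the orthogonal projection onto $L$. If $q=\sum_\lambda c_\lambda\lambda$ with all $c_\lambda\ge0$, then
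$$\|q-Pq\|\le r\sum_\lambda c_\lambda\le r\,(q\cdot w).$$
Summing over the orthonormal vectors $q_i$ of Theorem 3, and using Bessel's inequality, gives
$$M_I+1\le\sum_i\|Pq_i\|^2+r^2\sum_i(q_i\cdot w)^2\le\dim L+r^2\|w\|^2 .\qquad\square$$

The choice $L=\{0\}$ recovers the perceptron bound. The relation does not depend on $L$, so it achieves the bound for the best subspace.

### 3.1 Characterisation of the Remaining Mistakes

Lemma 2 also determines how many mistakes are still possible at any given stage.

**Proposition 5.** *Let $w\in\Lambda^>$. The maximum of $M_I$, over sessions for $w$ with $\Lambda_0=\Lambda$, is the largest $k$ for which there are $v_1,\dots,v_k\in\Lambda^*$ with $v_i\cdot w<0$ for all $i$, and $v_i\cdot v_j\le0$ for all $i\ne j$.*

**Proof:** Consider a session with $k$ mistakes, and let $v_1,\dots,v_k$ be their witnesses from Lemma 2, in order. They lie in $\Lambda^*$ and have negative product with $w$. Suppose that $i<j$ and that the $j$th mistake is at step $t$. Then $-v_i\in co(\Lambda_{t-1})$ and $v_j\in\Lambda_{t-1}^*$, so $v_i\cdot v_j\le0$.

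Conversely, given such vectors, add the inputs $-v_1,\dots,-v_k$ one at a time. This is a session for $w$, and $v_i$ satisfies the condition of Lemma 2 at step $i$. □

## 4 Mistakes under Rescaling of Features

In this section, $\rho\in\mathbb R^n$ is any vector that *bounds the inputs*, meaning that $|\lambda(j)|\le\rho(j)$ for all $j$ and all $\lambda\in\Lambda_T$. Let $\|x\|_\rho=\sum_j\rho(j)|x(j)|$, so that $\lambda\cdot x\le\|x\|_\rho$ for every input $\lambda$.

We write $u\sqsubseteq w$ if each $u(j)$ lies between $0$ and $w(j)$, inclusive. In that case, $\|w\|_\rho=\|u\|_\rho+\|w-u\|_\rho$. Both theorems below rely on the following lemma, which is a variant of the connection between feature rescaling and pointwise dominance in [Wilson and Montazery, 2016].

**Lemma 6.** *For any $w\in\Lambda^\ge$, there is some $u\sqsubseteq w$ in the closure of $\mathrm{SF}(\Lambda)$. In particular, $u\in\Lambda^\ge$.*

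**Proof:** After changing the signs of some features, we may assume that $w\ge0$. Let $u$ minimise $\frac12\|x\|^2$ over the non-empty polytope $\{x\in\Lambda^\ge:0\le x\le w\}$, and let $J=\{j:u(j)>0\}$.

By the Karush–Kuhn–Tucker conditions, $u=\mu+\xi-\eta$, where $\mu$ is a non-negative combination of inputs active at $u$, the vectors $\xi$ and $\eta$ are non-negative, and $\xi$ vanishes on $J$. Hence $\mu(j)\ge u(j)>0$ for $j\in J$. Define
$$Q(x)=\sum_{j\in J}\frac{\mu(j)}{u(j)}\,x(j)^2 .$$
Every $x\in\Lambda^\ge$ satisfies $\mu\cdot(x-u)\ge0$. If $x$ also vanishes outside $J$, then
$$Q(x)=Q(u)+2\mu\cdot(x-u)+Q(x-u)\ge Q(u)+Q(x-u).\tag{1}$$

For $m=1,2,\dots$, let $u_m\in\mathrm{SF}(\Lambda)$ minimise $Q(x)+m\sum_{j\notin J}x(j)^2$ over $\Lambda^\ge$. The minimum is at most $Q(u)$. So the sequence is bounded, and any limit point $x$ lies in $\Lambda^\ge$, vanishes outside $J$, and has $Q(x)\le Q(u)$. By (1), $x=u$. Thus $u_m\to u$. □

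### 4.1 Features Alone

As in the analysis of [Li and Long, 2002], we follow the growth of the least norm in $\Lambda^\ge$. Feature invariance allows us to use $\|\cdot\|_\rho$, without squaring it.

**Theorem 7.** *If $w\in\Lambda_T^\ge$ and $\rho$ bounds the inputs, then $M_F\le\|w\|_\rho-1$.*

**Proof:** Let $\phi_t=\inf\{\|x\|_\rho:x\in\Lambda_t^\ge\}$. Then $1\le\phi_0\le\dots\le\phi_T\le\|w\|_\rho$. It suffices to show that $\phi_t\ge\phi_{t-1}+1$ whenever step $t$ is a mistake.

Let $x\in\Lambda_t^\ge$. Lemma 6 gives $u\sqsubseteq x$ in the closure of $\mathrm{SF}(\Lambda_{t-1})$. The open set $\Lambda_t^>$ is disjoint from $\mathrm{SF}(\Lambda_{t-1})$, so it does not contain $u$. Hence $\lambda\cdot u\le0$ for some $\lambda\in\Lambda_t$, and
$$\|x\|_\rho=\|u\|_\rho+\|x-u\|_\rho\ge\phi_{t-1}+\lambda\cdot(x-u)\ge\phi_{t-1}+1.\qquad\square$$

For comparison, the perceptron bound under these assumptions is $\|\rho\|^2\|w\|^2$. By the Cauchy–Schwarz inequality, no rescaling of the features reduces it below $\|w\|_\rho^2$.

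### 4.2 Features and Inputs Together

When the inputs are rescaled as well, each mistake can be charged to its own set of features.

**Definition 3 (heavy set).** A set $G$ of features is *heavy* for $w$ if $\sum_{j\in G}\rho(j)|w(j)|\ge1$. Let $h(w,\rho)$ be the largest number of pairwise disjoint heavy sets.

**Theorem 8.** *If $w\in\Lambda_T^\ge$ and $\rho$ bounds the inputs, then $M_{I,F}\le h(w,\rho)-1$.*

**Proof:** We show by induction on $k$, for all sessions and all such $w$, that $k$ mistakes yield $k+1$ disjoint heavy sets. For $k=0$, the set of all features is heavy, since $\|w\|_\rho\ge\lambda\cdot w\ge1$ for any input $\lambda$.

Let $k\ge1$, and let the last mistake be at step $t$. By Lemma 6, there are $u\sqsubseteq w$ and $u_m\in\mathrm{SF}(\Lambda_{t-1})$ with $u_m\to u$. Let $J=\{j:u(j)\ne0\}$, and let $y$ equal $w$ on $J$ and zero elsewhere.

We claim that $y\notin\Lambda_t^>$. Suppose otherwise, and let $y_m$ equal $w$ on $J$ and $u_m$ elsewhere, so that $y_m\to y$. For large $m$, the vector $y_m$ lies in $\Lambda_t^>$ and agrees on signs with $u_m$. By Theorem 1, it then agrees on signs with an element of $co(\Lambda_{t-1})$. A positive multiple of $y_m$ therefore lies in $\mathrm{SIF}(\Lambda_{t-1})\cap\Lambda_t^>$, which contradicts step $t$ being a mistake.

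By the claim, $\lambda\cdot y\le0$ for some $\lambda\in\Lambda_t$. Hence
$$\sum_{j\notin J}\rho(j)|w(j)|\ge\lambda\cdot(w-y)\ge1,$$
so the complement of $J$ is heavy for $w$.

The session ending at $\Lambda_{t-1}$ has $k-1$ mistakes, and $u\in\Lambda_{t-1}^\ge$. By induction, there are $k$ disjoint sets that are heavy for $u$, and they can be taken inside $J$. Since $u\sqsubseteq w$, they are heavy for $w$. With the complement of $J$, this gives $k+1$ sets. □

**Corollary 9.** *If $w\in\Lambda_T^\ge$ and $\rho$ bounds the inputs, then*
$$M_{I,F}\le\sum_{j=1}^n\min\{1,\rho(j)|w(j)|\}-1 .$$
*In any session for a user with $s$ non-zero weights, $M_{I,F}\le s-1$.*

**Proof:** Each heavy set contributes at least 1 to the sum. For the second statement, replace the user's vector by a positive multiple in $\Lambda_T^\ge$, and take any $\rho$ that bounds the inputs. The sum then has at most $s$ non-zero terms. □

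Thus an important feature costs at most one mistake, a minor feature costs a fraction of one, and an irrelevant feature costs nothing.

## 5 Tightness of the Bounds

In the following constructions, inputs are presented one at a time, with the first forming $\Lambda_0$.

**Lemma 10.** *Let $g_0,\dots,g_k$ be non-zero and pairwise orthogonal, let $\delta\ge0$, and present the inputs $\lambda_i=g_i-\delta\sum_{l<i}g_l$ for $i=0,\dots,k$. All $k$ steps are mistakes for I. If the $g_i$ have disjoint supports, they are mistakes for I,F. If $\delta>0$, these mistakes are strict.*

**Proof:** The inputs are linearly independent, and so consistent. Let $u$ be a scenario for $\{\lambda_0,\dots,\lambda_{i-1}\}$. The inequalities $\lambda_l\cdot u\ge1$ give, by induction, $g_l\cdot u\ge1$ for all $l<i$.

By Theorem 1, a scenario for I lies in the span of $g_0,\dots,g_{i-1}$. When the supports are disjoint, a scenario for I,F vanishes on the support of $g_i$. In either case $g_i\cdot u=0$, and so $\lambda_i\cdot u\le-\delta$. □

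**Proposition 11.** *Let $w$ have exactly $s\ge1$ non-zero weights.*

1. *Some session for $w$ has $n-1$ strict mistakes for I.*
2. *Some session for $w$ has $s-1$ strict mistakes for I,F.*
3. *For any $\rho\ge0$ with $\|w\|_\rho\ge1$, some session with inputs bounded by $\rho$ and with $w\in\Lambda_T^\ge$ has $M_{I,F}=h(w,\rho)-1$.*

**Proof:** We apply Lemma 10. For (1), choose an orthonormal basis whose members all have positive product with $w$. For (2), use the vectors $\operatorname{sign}(w(j))e_j$ with $w(j)\neq0$. In both cases, a small enough $\delta>0$ gives a session for $w$.

For (3), take $h(w,\rho)$ disjoint heavy sets $G_i$, let $g_i=\sum_{j\in G_i}\rho(j)\operatorname{sign}(w(j))e_j$, and let $\delta=0$. □

So Theorem 8 is exact for every $w$ and $\rho$ to which it applies. Taking $\rho=(1,\dots,1)$ and $w=e_1+\dots+e_s$ in part (3) shows that the bound of Theorem 7 is attained too.

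The next two lemmas show that the bound $s-1$ depends on applying the two rescalings simultaneously.

**Lemma 12.** *For every $T$ and every $w$ with at least two non-zero weights, some session for $w$ has $T$ strict mistakes for F.*

**Proof:** Permuting features and changing their signs, assume that $w(1),w(2)>0$. Choose $c>2Tw(1)/w(2)$, and present $\lambda_0=e_1$ followed by $\lambda_t=ce_2-2te_1$ for $t=1,\dots,T$. This is a session for $w$.

We have $\mathrm{SF}(\Lambda_0)=\{e_1\}$ and $\lambda_1\cdot e_1<0$. For $t\ge1$, the vector $u=e_1+\frac{1+2t}{c}e_2$ minimises the absolute value of every component over $\Lambda_t^\ge$. Hence $\mathrm{SF}(\Lambda_t)=\{u\}$, and $\lambda_{t+1}\cdot u=-1$ for $t<T$. □

**Lemma 13.** *Some session for $w=e_1+(2n+1)e_2$ has $n-1$ strict mistakes for I∧F.*

**Proof:** Let $p_j=e_2-2je_1$, and present
$$\lambda_1=e_1,\qquad\lambda_2=p_2+\sum_{i=3}^ne_i,\qquad\lambda_j=p_j-H_je_j\quad(3\le j\le n).$$
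The numbers $H_j>0$ will be chosen in turn, each large enough that $\lambda_2\cdot\lambda_j<0$. All the inputs have positive product with $w$. The scenarios for $\{\lambda_1\}$ are positive multiples of $e_1$, so adding $\lambda_2$ is a strict mistake. Now fix $j\ge3$, and let $\Gamma=\{\lambda_1,\dots,\lambda_{j-1}\}$.

First let $u\in\mathrm{SF}(\Gamma)$. Then $u(1)\ge1$, and Theorem 1 gives $u(j)\ge0$. We claim that $u(2)\le1+2(j-1)u(1)$. There are three cases.

- Suppose that $u(i)<0$ for some $i\ge3$. By Theorem 1, $i<j$ and $\lambda_i$ is active. Then $u(2)=1+2iu(1)+H_iu(i)$, which gives the claim.
- Suppose that $u(i)\ge0$ for all $i\ge3$, and that $\lambda_2$ is active. Then $u(2)\le1+4u(1)$.
- Suppose that $u(i)\ge0$ for all $i\ge3$, and that $\lambda_2$ is not active. By Theorem 1, $u(i)=0$ for all $i\ge3$, and either $u(2)=0$ or some $\lambda_i$ with $3\le i<j$ is active. In the latter case, $u(2)=1+2iu(1)$.

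It follows that $\lambda_j\cdot u\le1-2u(1)<0$, whatever the value of $H_j$.

Now let $u=\sum_{i<j}r_i\lambda_i\in\mathrm{SI}(\Gamma)$, with all $r_i\ge0$. We have $\lambda_2\cdot\lambda_i<0$ for $i\ne2$, while $\lambda_2\cdot u>0$. Therefore
$$\sum_{i\ne2}r_i\,|\lambda_2\cdot\lambda_i|<r_2\|\lambda_2\|^2 .$$
So $r_2>0$ and $\|u\|\le\kappa r_2$, for a constant $\kappa$ depending only on $\Gamma$. Since $u(j)=r_2$, we obtain $\lambda_j\cdot u\le(\kappa\|p_j\|-H_j)r_2$. This is negative if we also choose $H_j>\kappa\|p_j\|$. □

**Theorem 14.** *For $2\le s\le n$, Table 1 gives the supremum of $M_X$ over all sessions for users with at most $s$ non-zero weights. The values are unchanged if only strict mistakes are counted.*

**Proof:** The upper bounds follow from Corollaries 4 and 9, together with $M_{I\wedge F}\le M_I$ and $M_C=0$. The lower bounds follow from Proposition 11 and Lemmas 12 and 13, since a strict mistake for F is also one for mm. □

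### 5.1 Comparison with Other Inference Rules

Consider any deterministic rule that, given the inputs so far, produces a set $D\subseteq\mathbb R^n$ and asserts $\alpha\succcurlyeq\beta$ when $\alpha-\beta\in D$. It makes a mistake on a new input $\lambda$ if $-\lambda\in D$. Call the rule *non-degenerate* if $D$ has non-empty interior for every non-empty consistent sequence of inputs. The cone-based rule fails this condition when the inputs do not span $\mathbb R^n$.

**Proposition 15.** *The rule I,F is non-degenerate. For each $1\le s\le n$, every non-degenerate deterministic rule makes at least $s-1$ mistakes in some session for a user with at most $s$ non-zero weights.*

**Proof:** Let $\sigma=\sum_{\lambda\in\Lambda}\lambda$, and let $Z$ be the closure of $\{u/\|u\|:u\in\mathrm{SIF}(\Lambda)\}$. This is a compact subset of $\Lambda^*$. There are finitely many sign patterns, so each $z\in Z$ is a limit of vectors that agree on signs with one fixed $\mu\in co(\Lambda)$. Since $z\neq0$, we have $\mu\cdot z>0$. Some input therefore has positive product with $z$, and so $\sigma\cdot z>0$. By compactness, $D$ contains a neighbourhood of $\sigma$.

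For the lower bound, let $P$ be the projection onto the first $s$ features, and start with $\lambda_1=e_1$. Suppose that $t<s$ and that $P\lambda_1,\dots,P\lambda_t$ are linearly independent. The vectors whose projections lie in their span form a proper subspace. We can therefore choose $\lambda_{t+1}\in-D$ outside this subspace. Linear independence keeps the inputs consistent. At the end, it gives a solution of $\lambda_1\cdot w=\dots=\lambda_s\cdot w=1$ supported on the first $s$ features. □

Among these rules, I,F therefore has the least possible worst-case number of mistakes for every $s$ at once.

## 6 Margins in Other Norms

We now ask whether the behaviour of I depends on the Euclidean norm. Let $N$ be a norm on $\mathbb R^n$ that is strictly convex and smooth (differentiable away from $0$). Its dual norm $N^*$ has the same two properties, and both gradients are continuous away from $0$. For non-zero $u$ and $a$, the vector $a$ is a positive multiple of $\nabla N(u)$ if and only if $u$ is a positive multiple of $\nabla N^*(a)$.

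Define $\mathrm{SI}_N(\Lambda)$ in the same way as $\mathrm{SI}(\Lambda)$, but minimising $N$. Then
$$\mathrm{SI}_N(\Lambda)=\{u\in\Lambda^\ge:\nabla N(u)\in co(\Lambda)\}.\tag{2}$$
Both inclusions follow from the Karush–Kuhn–Tucker conditions; for $\supseteq$, multiply each $\lambda$ by $1/(\lambda\cdot u)$, which makes every input active. In this section, mistakes refer to these scenarios.

We use two classical results.

- If $g:K\to\mathbb R^n$ is continuous and $K\subseteq\mathbb R^n$ is non-empty, compact and convex, then some $x\in K$ satisfies $g(x)\cdot(y-x)\ge0$ for all $y\in K$ [Hartman and Stampacchia, 1966].
- In a real normed space, write $x\perp y$ if no vector $x+\theta y$, with $\theta\in\mathbb R$, has smaller norm than $x$. If the dimension is at least 3 and $\perp$ is symmetric, then the norm comes from an inner product [Birkhoff, 1935; James, 1947].

**Lemma 16.** *If a step from $\Lambda$ to $\Lambda'$ is a mistake, then some $b\in\Lambda^*$ with $N(b)=1$ is at $N$-distance at least $\frac12$ from $\Lambda'^*$.*

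**Proof:** Suppose not, and let $B=\{b\in\Lambda^*:N(b)=1\}$. Let $\pi$ be the $N$-nearest point map onto $\Lambda'^*$, which is single-valued and continuous by strict convexity. Fix $w\in\Lambda'^>$. Since $B$ is compact, there is $\delta>0$ such that $f(b)=\pi(b)+\delta w$ satisfies $N(f(b)-b)<\frac12$ on $B$. Note that $f(b)\in\Lambda'^>$ and $N(f(b))>\frac12$. The continuous map $g(b)=\nabla N(f(b))$ then satisfies
$$g(b)\cdot b\ge N(f(b))-N(f(b)-b)>0 .$$

For large $R$, apply the Hartman–Stampacchia theorem to $x\mapsto g(x/N(x))$ on $K_R=\{x\in\Lambda^\ge:N(x)\le R\}$. We obtain $x_R\in K_R$ such that, with $b_R=x_R/N(x_R)$,
$$g(b_R)\cdot y\ge g(b_R)\cdot x_R>0\quad\text{for all }y\in K_R .$$
Let $b\in B$ be a limit point of $b_R$ as $R\to\infty$. Then $g(b)\cdot y\ge0$ on $\Lambda^\ge$, and hence on $\Lambda^*$, so $g(b)\in co(\Lambda)$. By (2), a positive multiple of $f(b)$ lies in $\mathrm{SI}_N(\Lambda)\cap\Lambda'^>$, which is a contradiction. □

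**Lemma 17.** *If $n\ge3$ and $N$ does not come from an inner product, then some session has $n$ strict mistakes.*

**Proof:** Write $G=\nabla N^*$. For the norm $N^*$ and $x\ne0$, the relation $x\perp y$ means $G(x)\cdot y=0$. This relation is not symmetric, because $N^*$ does not come from an inner product either. So there are linearly independent $x$ and $y$ with $G(x)\cdot y=0$ and $G(y)\cdot x\ne0$. After changing the sign of $y$ if necessary, and then subtracting a small positive multiple of $x$ from it, we have
$$G(x)\cdot y<0<G(y)\cdot x .$$
Choose $c>0$ so small that $z=cy-x$ has $G(y)\cdot z<0$. Present $x$, $y$ and $z$. They are consistent, as we can choose $w$ with $w\cdot x=1$ and $w\cdot y>1/c$.

By (2), the scenarios for $\{x\}$ are positive multiples of $G(x)$, so adding $y$ is a strict mistake. Each non-zero element of $co(\{x,y\})$ is a positive multiple of $y-\theta z=(1-\theta c)y+\theta x$ for some $\theta\in[0,1/c]$. The convex function $\theta\mapsto N^*(y-\theta z)$ has positive derivative at $0$, and hence at every $\theta\ge0$. This says that $G(y-\theta z)\cdot z<0$, so adding $z$ is a second strict mistake.

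So far, the inputs span only a plane. Whenever the current set $\Lambda$ does not span $\mathbb R^n$, we obtain another strict mistake as follows. By (2), every scenario is a positive multiple of an element of the compact set
$$Z=\Lambda^*\cap\{G(a):a\in co(\Lambda),\ \|a\|=1\}.$$
Since $a\cdot G(a)>0$, the vector $\sigma=\sum_{\lambda\in\Lambda}\lambda$ has positive product with every element of $Z$. Add an input outside the span of $\Lambda$, close enough to $-\sigma$ to have negative product with all of $Z$. Consistency is preserved, because an element of $\Lambda^>$ can be moved freely in directions orthogonal to $\Lambda$. Doing this $n-2$ times gives $n$ strict mistakes in total. □

**Theorem 18.** *Let $N$ be a smooth, strictly convex norm on $\mathbb R^n$. The relation with scenarios $\mathrm{SI}_N$ makes at most $5^n$ mistakes in any session. For $n\ge3$, it makes at most $n-1$ mistakes in every session if and only if $N$ comes from an inner product.*

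**Proof:** The sets $\Lambda_t^*$ decrease with $t$, so the vectors that Lemma 16 assigns to different mistakes are at $N$-distance at least $\frac12$ from one another. The open $N$-balls of radius $\frac14$ around them are disjoint, and lie in the ball of radius $\frac54$ around the origin. Comparing volumes gives the bound $5^n$.

If $N$ comes from an inner product, then $N(u)=\|Au\|$ for some invertible $A$. The substitutions $u\mapsto Au$ and $\lambda\mapsto(A^{-1})^{\top}\lambda$ reduce this case to Corollary 4. The converse is Lemma 17. □

## 7 Summary and Discussion

Invariance to input scaling was introduced so that equivalent statements of a preference would lead to the same conclusions. We have shown that it also limits error: a consistent linear user can contradict the relation at most $n-1$ times. If that user reveals a strict favourite in each round, the possibly optimal set omits it in at most $n-1$ rounds. Adding feature invariance replaces $n$ by the number of relevant features, without that number being known. Since the second bound in Corollary 4 does not involve $n$, it also applies in the feature space of a kernel.

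Our results do not bound the number of undecided pairs. Without a margin or some other assumption, no rule can bound both quantities. Replacing its abstentions by guesses would give a finite mistake bound for thresholds on a line, which bisection rules out.

Two questions remain open. The first is whether the bound $5^n$ for general norms can be replaced by a polynomial. The second is what guarantees hold when the inputs are inconsistent, since all our proofs use consistency.
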